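\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Distribution-free Bayes factor rates]{Bayesian variable selection with two-piece errors: distribution-free Bayes factor rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-piece Normal and Laplace errors let Bayesian variable selection account for skewness and thick tails. Rossell and Rubio (2018) gave Bayes factor rates for these models under a misspecified error distribution, for Laplace approximations, independent and identically distributed errors, and a fixed number $p$ of covariates. Their argument uses a concavity property that, as we show, fails. For random covariates we prove the rates for the exact Bayes factors, with dependent and non-identically distributed errors, and simultaneously over all sparse models when $\log p=o(n)$. Misspecification then acts by raising the number of competing models to a power $\lambda$, which can be arbitrarily large if the asymmetry is held fixed. Our main finding is that inferring the error distribution forces $\lambda\le2$ for every continuous error density with a finite mean, and that the value 2 is attained. This gives sharp thresholds for selection consistency that do not involve the error density. Under the Beta-Binomial$(1,1)$ model prior they are $p=n^{1/2}$ for local priors, $p=n^{3/2}$ for the moment prior and $\log p\asymp\sqrt n$ for the exponential moment prior.
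\end{abstract}

\maketitle

\section{Introduction}

Simple error models make Bayesian variable selection affordable when there are many covariates. They are also nearly always wrong, so one needs to know what this can cost. The most useful answer would not involve the data-generating error density, since priors must be set without knowing it. We show that the two-piece models of Rossell and Rubio (2018) admit such an answer.

The data are generated by
\begin{equation}\label{eq:lm}
y_i=x_i^T\theta^*+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $x_i\in\R^p$ and any intercept is absorbed in the errors. A model is a set $\gamma\subseteq\{1,\dots,p\}$ of $p_\gamma$ variables, and $\gamma^*$ is the support of $\theta^*$. The analyst treats the errors as independent draws from a Normal, Laplace, two-piece Normal or two-piece Laplace distribution, and may let the data choose among the four.

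The main result of Rossell and Rubio (2018), their Proposition 5, concerns Laplace approximations to the Bayes factor of $\gamma$ against $\gamma^*$. It states that these vanish exponentially if $\gamma$ misses an active variable. If $\gamma$ adds $d$ spurious variables, the rates are $n^{-d/2}$, $n^{-3d/2}$ and $e^{-c\sqrt n}$ for local, product moment (pMOM) and product exponential moment (peMOM) priors. The parameter space is compact, $p$ is fixed, and the errors are independent and identically distributed (iid). The non-iid case is posed there as an open problem. The proof rests on joint concavity of the log-likelihood in the coefficients and the asymmetry, and on uniqueness of the Kullback--Leibler (KL) optimal parameter. Proposition \ref{prop:examples} below is a counterexample to both.

Later work covers other settings. Rossell and Rubio (2023) justified Laplace approximations for concave log-likelihoods of fixed dimension. In high dimensions, Rossell (2022) treated Normal likelihoods with a misspecified mean or covariance. Chae et al.\ (2019) and Lee et al.\ (2021) proved selection consistency with a non-parametric prior on symmetric errors. Chakraborty et al.\ (2024) did so for a pseudo-Huber loss with a prescribed tuning sequence, Gaussian covariates and weak serial dependence. Wu et al.\ (2027) assumed correctly specified asymmetric Laplace errors at a known quantile level.

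Misspecified likelihood ratios are known to be inflated by the ratio $\lambda$ of the score variance to the curvature (Kent, 1982). High-dimensional information criteria therefore use penalties that depend on such ratios (Gao and Carroll, 2017) or contain a diverging multiplier (Lee et al., 2014). In median regression $\lambda$ is inversely proportional to the error density at the median, and it is unbounded.

We make three contributions. First, we show that $\lambda\le2$ when the error distribution is inferred, whatever the true continuous density with finite mean (Proposition \ref{prop:two}). Second, we bound the sum of the exact Bayes factors over all models with $d$ spurious variables (Proposition \ref{prop:main}, our main result). For fixed $p$ this proves the three rates above and shows that they are exact. It allows non-iid errors and $\log p=o(n)$. It needs no compact parameter space, unique optimum or non-singular Hessian. Third, a matching lower bound (Proposition \ref{prop:lower}) identifies how fast $p$ may grow if selection is to be consistent for every error density (Corollary \ref{cor:thresholds}).

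Some ingredients are classical. The profile likelihood in the location is found in Mudholkar and Hutson (2000) and Kotz et al.\ (2002), and Bera et al.\ (2016) studied joint estimation of the coefficients and the quantile level under misspecification. That KL-optimality can by itself control a misspecified likelihood ratio is known for convex sets of densities (Kleijn and van der Vaart, 2006; Gr\"unwald and van Ommen, 2017). Two-piece families are not convex, and to our knowledge the bound $\lambda\le2$ is new.

Sections \ref{sec:lik} and \ref{sec:prior} describe the likelihood and the priors. Section \ref{sec:opt} studies the KL-optimal parameters, Section \ref{sec:sel} treats model selection and Section \ref{sec:disc} concludes. Proofs are collected in the supplementary material.

\section{Log-likelihood}\label{sec:lik}

We gather the error parameters in $\nu=(q,\mu,\sigma,\alpha)$, which ranges over $\Omega=\{1,2\}\times\R\times(0,\infty)\times[-1,1]$. Here $\mu$ is the intercept, $\sigma$ the scale and $\alpha$ the asymmetry. The tails are Laplace if $q=1$ and Normal if $q=2$.

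\begin{defn}
Let $\sigma_1=\sigma(1+\alpha)$ and $\sigma_2=\sigma(1-\alpha)$. The two-piece density with parameter $\nu$ is $e^{-\ell_\nu}$, where
\[
\ell_\nu(z)=c_q+\log\sigma+\frac1q\left\{\frac{(\mu-z)_+^q}{\sigma_1^q}+\frac{(z-\mu)_+^q}{\sigma_2^q}\right\},
\qquad c_1=\log2,\quad c_2=\tfrac12\log(2\pi).
\]
\end{defn}

At $\alpha=\pm1$ we read $0/0=0$ and $t/0=\infty$ for $t>0$. Then $\ell_\nu(z)$ is lower semicontinuous in $(\nu,z)$ and convex in $z$. For $|\alpha|<1$ we write $\psi_\nu$ for its right derivative in $z$. The log-likelihood is $-\sum_i\ell_\nu(y_i-x_i^T\theta)$.

\section{Prior formulation}\label{sec:prior}

All models share a fixed proper prior $\Pi$ on $\nu$, with $\Pi(|\alpha|=1)=0$. We take its support $\Gamma\subseteq\Omega$ to be a finite union of sets $\{q\}\times I\times(0,\infty)\times J$. Here $I$ and $J$ are closed intervals, possibly single points, $I$ may be unbounded, and $J$ meets $(-1,1)$. This covers each of the four error families, their mixtures, and quantile regression at a fixed level.

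We say that $\Pi$ \emph{infers the error distribution} if $\Gamma=\Omega$ or $\Gamma=\Omega\cap\{q=1\}$. The first case includes the four-family mixture of Rossell and Rubio (2018) with an intercept, under a local or non-local prior on $\alpha$. The second is the two-piece Laplace family alone, with unknown $\alpha$.

Given $\gamma$ and $\nu$, the coefficients outside $\gamma$ are zero. The others are independent with density $\pi(t\mid\nu)=\sigma^{-1}\pi_q(t/\sigma)$, where $\pi_q$ is bounded, continuous and positive away from 0. We call the prior local, pMOM or peMOM if, as $t\to0$,
\[
\pi_q(t)\asymp1,\qquad \pi_q(t)\asymp t^2\qquad\text{or}\qquad \pi_q(t)\asymp e^{-g_q/t^2}\ \ (g_q>0),
\]
respectively (Johnson and Rossell, 2010, 2012; Rossell and Telesca, 2017).

Only models with at most $m$ variables are entertained. When a model prior is needed we use that of Chen and Chen (2008),
\begin{equation}\label{eq:modelprior}
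p(\gamma)\propto\binom{p}{p_\gamma}^{-a}\,\mathrm I(p_\gamma\le m),\qquad a\ge0.
\end{equation}
The uniform prior has $a=0$ and the Beta-Binomial$(1,1)$ has $a=1$.

\section{Optimal parameters}\label{sec:opt}

\subsection{Technical conditions}

Let $\Sigma=\operatorname{Cov}(x_1)$, $\|u\|^2=u^T\Sigma u$ and $s=p_{\gamma^*}$. The numbers $p$ and $m$ and the law of $x_1$ may depend on $n$.

\begin{enumerate}[label=\bfseries A\arabic*.]
\item The errors are adapted to a filtration $(\mathcal F_i)$, and $\epsilon_i$ has a conditional density $f_i$ given $\mathcal F_{i-1}$. There is a fixed continuous density $f$ on $\R$ with finite mean such that, almost surely, $n^{-1}\sum_{i\le n}f_i\to f$ uniformly on compact sets and $n^{-1}\sum_{i\le n}|\epsilon_i|^q\to\int|z|^qf(z)dz$ for $q=1,2$. The limit for $q=2$ may be infinite.

\item The $x_i$ are iid and independent of the errors. Their entries have mean 0 and variance 1, and the eigenvalues of $\Sigma$ are at least a constant $\kappa>0$. Either (a) $p$ and the law of $x_1$ are fixed, or (b) $Ee^{x_1^Tu}\le e^{K\|u\|^2}$ for all $u$ and a constant $K$.

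\item The set $\gamma^*$ and the non-zero entries of $\theta^*$ are fixed, $m\ge\max(s,1)$, and $m\{\log p+(\log n)^2\}=o(n)$.
\end{enumerate}

Condition A1 holds for iid errors with any continuous density that has a finite mean. The density may vanish and may be multimodal. It also holds for independent errors drawn from finitely many such densities in convergent positive proportions.

No mixing rate is required. For example, let $\epsilon_i=\xi_i+h(\xi_{i-1},\xi_{i-2},\dots)$ be integrable, with iid $\xi_i$ having a uniformly continuous density. Then A1 follows from the ergodic theorem and equicontinuity of the $f_i$. This includes long-memory linear processes.

Under A2(a) one may take $m=p$. Section \ref{ssec:centering} explains how to drop the centering of the covariates. Unlike the conditions of Rossell and Rubio (2018), ours ask $f$ to be continuous and exclude deterministic designs.

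\subsection{A universal bound on the effect of misspecification}

Let $\epsilon$ have density $f$ and distribution function $F$. Define the risk, its infimum and the set of KL-optimal parameters by
\[
r(\nu)=E\ell_\nu(\epsilon),\qquad r^*=\inf_\Gamma r,\qquad \K=\{\nu\in\Gamma:r(\nu)=r^*\}.
\]
We assume throughout that $r^*<\infty$, which is automatic if $\Gamma$ contains a Laplace family. For $|\alpha|<1$ the score variance is $V(\nu)=E\psi_\nu(\epsilon)^2$, and the curvature is
\[
H(\nu)=\frac{\partial^2r}{\partial\mu^2}=
\begin{cases}
f(\mu)(\sigma_1^{-1}+\sigma_2^{-1}),&q=1,\\
F(\mu)\sigma_1^{-2}+\{1-F(\mu)\}\sigma_2^{-2},&q=2.
\end{cases}
\]
We set
\[
\lambda=\sup_{\nu\in\K}V(\nu)/H(\nu),
\]
with $\lambda=\infty$ if some point of $\K$ has $|\alpha|=1$ or $H=0$. The Normal family has $\lambda=1$. The Laplace family has $\lambda=1/\{2f(\mu)E|\epsilon-\mu|\}$ when $f$ is positive at its median $\mu$.

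\begin{prop}\label{prop:two}
Let $f$ be a continuous density on $\R$ with finite mean.
\begin{enumerate}[label=(\roman*)]
\item The set $\K$ is non-empty and compact.
\item If $\Pi$ infers the error distribution, then $\lambda\le2$. More precisely, every $\nu\in\K$ has $|\alpha|<1$. If $q=1$, then $f(\mu)\ge1/(4\sigma)$ and $V/H=1/\{2\sigma f(\mu)\}$. If $q=2$, then $V/H\le2e/\pi$.
\item If $\Gamma=\Omega\cap\{q=2\}$ and $f$ has finite variance, then $\lambda<\infty$.
\end{enumerate}
\end{prop}

The reason for (ii) is that a free $\alpha$ lets the model choose which quantile of the errors to fit. A quantile at which $f$ is too small cannot be optimal, because moving $\mu$ and $\alpha$ together would lower the risk. The Normal families are chosen only if they beat the two-piece Laplace, and this bounds their ratio too.

One family of densities shows that the constant 2 is sharp, that optima need not be unique, and that fixing $\alpha$ destroys the bound.

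\begin{prop}\label{prop:examples}
For $0<\beta\le1$, the function
\[
\varphi_\beta(z)=\frac{2\beta+(12-\beta^2)z^2+2\beta z^4}{8(1+\beta z^2+z^4)^{7/4}}
\]
is a positive density with finite mean. Let $f=\varphi_\beta$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta=1$ and $\Pi$ infers the error distribution, then $\K=\{(1,0,1,0)\}$ and $\lambda=2$. The same holds for some positive continuous density with all moments finite.
\item If $\beta<1$ and $\Gamma=\Omega\cap\{q=1\}$, then $\K$ contains two points with the same $\sigma$ but does not contain their midpoint.
\item For the symmetric Laplace family, $\K=\{(1,0,1,0)\}$ and $\lambda=2/\beta$.
\end{enumerate}
\end{prop}

By (ii), the expected two-piece Laplace log-likelihood need not be concave in $(\mu,\alpha)$ and can have several maximizers. Propositions 2(iii) and 3 of Rossell and Rubio (2018) therefore fail already for an intercept-only model. We do not use them.

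\section{Model selection}\label{sec:sel}

We work with the exact integrated likelihoods and Bayes factors
\[
p(y\mid\gamma)=\iint e^{-\sum_i\ell_\nu(y_i-x_i^T\theta)}\prod_{j\in\gamma}\pi(\theta_j\mid\nu)\,d\theta_\gamma\,\Pi(d\nu),
\qquad B_\gamma=\frac{p(y\mid\gamma)}{p(y\mid\gamma^*)}.
\]

\subsection{Bayes factor rates}

For $0\le d\le\min(m,p)-s$, let $\G_d$ be the set of models that add $d$ spurious variables to $\gamma^*$, so that $|\G_d|=\binom{p-s}{d}$. Let $r_\gamma$ be the infimum of $E\ell_\nu\{\epsilon+x_1^T(\theta^*-\theta)\}$ over $\nu\in\Gamma$ and $\theta$ supported in $\gamma$, with $\epsilon$ independent of $x_1$.

\begin{prop}\label{prop:main}
Assume A1--A3. Let $\Pi$ infer the error distribution and let $\lambda'>2$. More generally, let $\Pi$ be any prior with $\lambda<\infty$ and let $\lambda'>\max(\lambda,1)$. Then there are $c>0$ and random variables $W_n=O_p(1)$ for which the following hold, with
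\[
b_n=n^{-1/2}\ \text{(local)},\qquad b_n=n^{-3/2}\ \text{(pMOM)},\qquad b_n=e^{-c\sqrt n}\ \text{(peMOM)}.
\]
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, $\sum_{\gamma\not\supseteq\gamma^*}B_\gamma\le e^{-cn}$.
\item With probability tending to one, simultaneously for all $d\ge1$,
\[
\sum_{\gamma\in\G_d}B_\gamma\le\binom{p-s}{d}^{\lambda'}(W_nb_n)^d+e^{-cn}.
\]
\item Under A2(a) these rates are exact. For every $\gamma$ we have $n^{-1}\log p(y\mid\gamma)\stackrel{P}{\to}-r_\gamma$, and $n^{-1}\log B_\gamma\stackrel{P}{\to}r^*-r_\gamma<0$ if $\gamma\not\supseteq\gamma^*$. If $\gamma\in\G_d$ with $d\ge1$, then $B_\gamma/b_n^d$ and its reciprocal are $O_p(1)$ for local and pMOM priors, and $|\log B_\gamma|=O_p(\sqrt n)$ for the peMOM prior.
\end{enumerate}
\end{prop}

If $f>0$, then $\lambda<\infty$ for each of the four families separately, provided the variance is finite for the Normal ones. For fixed $p$ we thus recover the variable selection rates stated by Rossell and Rubio (2018), now for exact Bayes factors and non-iid errors. When the error distribution is inferred, neither positivity of $f$ nor a finite variance is needed.

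For fixed $p$, misspecification changes the Bayes factor of a spurious model only by a bounded factor under local and pMOM priors. For growing $p$ its effect is a power of the number of models. The next result shows that the power in (ii) cannot be lowered.

\begin{prop}\label{prop:lower}
Assume A1 and A3, $\theta^*=0$ and $p\to\infty$, and let the $x_{ij}$ be independent uniform signs. Suppose that $\lambda<\infty$ and that $\K$ is a single point with $q=1$. For every $\delta>0$, with probability tending to one,
\[
\max_{j\le p}B_{\{j\}}\ge p^{\lambda-\delta}b_n
\]
for local and pMOM priors. For the peMOM prior, $\max_jB_{\{j\}}\ge p^{\lambda-\delta}$ with probability tending to one if $\log p/\sqrt n\to\infty$.
\end{prop}

\subsection{Posterior model probabilities}

\begin{cor}\label{cor:thresholds}
Assume A1--A3, let $\Pi$ infer the error distribution, and use the model prior \eqref{eq:modelprior}.
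\begin{enumerate}[label=(\roman*)]
\item If $a>2$, then $1-p(\gamma^*\mid y)=O_p(b_n)$, with no further condition on $p$.
\item If $a<2$, then $p(\gamma^*\mid y)\stackrel{P}{\to}1$ under the condition in the middle column below. Under the condition in the last column, $p(\gamma^*\mid y)\stackrel{P}{\to}0$ when $\theta^*=0$, the errors are iid with density $\varphi_1$, and the covariates are independent uniform signs.
\end{enumerate}
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
Prior & Consistent for every $f$ & Inconsistent for $\varphi_1$\\ \hline
Local & $\limsup\frac{\log p}{\log n}<\frac{1}{2(2-a)}$ & $\liminf\frac{\log p}{\log n}>\frac{1}{2(2-a)}$\\
pMOM & $\limsup\frac{\log p}{\log n}<\frac{3}{2(2-a)}$ & $\liminf\frac{\log p}{\log n}>\frac{3}{2(2-a)}$\\
peMOM & $\log p/\sqrt n\to0$ & $\log p/\sqrt n\to\infty$\\ \hline
\end{tabular}
\end{center}
\end{cor}

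The first row is the condition of Chen and Chen (2008) for correctly specified Normal regression, with $2-a$ in place of $1-a$. No such guarantee exists for median regression. Fix any $a$, let $p$ grow like any positive power of $n$, and use a local or pMOM prior. By Propositions \ref{prop:examples}(iii) and \ref{prop:lower}, the symmetric Laplace model then has $p(\gamma^*\mid y)\to0$ under $\varphi_\beta$ for all small enough $\beta$.

\section{Discussion}\label{sec:disc}

Inferring the error distribution was proposed mainly as a way to gain power. Our results show that it also limits false positives: one asymmetry parameter caps the inflation of the log-likelihood ratio at a factor of two. Model priors can therefore be set without estimating the error density. The exponents are free of $f$, although the constants and the speed of convergence are not claimed to be.

Several questions remain. We kept $\gamma^*$ and its coefficients fixed, and a growing number of weak signals would need finer expansions. Our Bayes factors compare sets of variables under a common $\Pi$. Proposition \ref{prop:main}(iii) also compares error families with different risks, but we have not studied the test of $\alpha=0$ when symmetry is optimal. Finally, the bound $\lambda\le2$ concerns the curvature in the intercept. It passes to the slopes because the errors are independent of the covariates, so covariate-dependent errors may call for a covariate-dependent asymmetry.

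\section*{Supplementary material}

\section{Proofs}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $d$ or the model. We write ``whp'' for ``with probability tending to one''.

\subsection{Proof of Proposition \ref{prop:two}}

The following lemma replaces compactness of the parameter space. The Kolmogorov distance is the uniform distance between distribution functions.

\begin{lemma}\label{lem:compact}
Let $U_k$ be mean-zero variables independent of $\epsilon$, with standard deviations $s_k<\infty$ and with $U_k^2/s_k^2$ uniformly integrable. Let the Kolmogorov distance between $G_k$ and the law of $\epsilon-U_k$ tend to zero. Suppose that $\nu_k\in\Gamma$ and $\sup_k\int\ell_{\nu_k}dG_k<\infty$. Then, along a subsequence, $\nu_k\to\nu\in\Gamma$, $U_k$ converges in law to a mean-zero $U$ with $\Var U=\lim s_k^2<\infty$, and
\[
\liminf\int\ell_{\nu_k}dG_k\ge E\ell_\nu(\epsilon-U).
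\]
\end{lemma}

\begin{proof}
Put $h_k=1+|\mu_k|+s_k$. Along a subsequence $q$ is constant and $(\epsilon-U_k-\mu_k)/h_k$ converges in law to $Y=v\epsilon-U'-v'$. Here $U'$ is independent of $\epsilon$ with mean zero, $v\ge0$, and $v+|v'|+(\Var U')^{1/2}=1$ by uniform integrability. If $v>0$ then $Y$ has a density, and if $v=0$ then $EY^2>0$. In both cases $E|Y|>0$.

The Kolmogorov distance is invariant under affine maps, so $(z-\mu_k)/h_k$ has the same limit under $G_k$. Hence $\int|z-\mu_k|dG_k\ge ch_k$ eventually. Since $\sigma_1,\sigma_2\le2\sigma$, Jensen's inequality gives
\[
\int\ell_{\nu_k}dG_k\ge\log h_k+\left\{\log\frac{\sigma_k}{h_k}+\frac1q\Big(\frac{ch_k}{2\sigma_k}\Big)^q\right\},
\]
where $\sigma_k$ is the scale in $\nu_k$. The term in braces is bounded below, and it diverges if $\sigma_k/h_k$ tends to $0$ or $\infty$. So $h_k$ and $|\log\sigma_k|$ are bounded, and a further subsequence has the stated limits. The last claim follows from the portmanteau theorem, because $\ell$ is jointly lower semicontinuous and bounded below along the sequence.
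\end{proof}

\noindent\emph{Part (i).} Apply Lemma \ref{lem:compact} with $U_k=0$ and $G_k=F$ to any sequence with $r(\nu_k)\to r^*$.

\smallskip\noindent\emph{Parts (ii) and (iii).} Let $A_q(\mu)=E(\mu-\epsilon)_+^q$, $\bar A_q(\mu)=E(\epsilon-\mu)_+^q$ and
\[
S_q=A_q^{1/(q+1)}+\bar A_q^{1/(q+1)}.
\]
Write $w=2\sigma$ and $\tau=(1+\alpha)/2$, so that $\sigma_1=\tau w$ and $\sigma_2=(1-\tau)w$. Then
\[
r=c_q+\log\frac w2+\frac1{qw^q}\left\{\frac{A_q}{\tau^q}+\frac{\bar A_q}{(1-\tau)^q}\right\}.
\]
For fixed $\mu$, minimizing over $\tau$ and then over $w$ gives
\begin{equation}\label{eq:profile}
w^q=S_q^{q+1},\qquad A_q=\tau^{q+1}w^q,\qquad\bar A_q=(1-\tau)^{q+1}w^q.
\end{equation}
The minimum is $1+\log w$ for $q=1$, and $\frac12\log(\pi e/2)+\log w$ for $q=2$. Thus any $\nu\in\K$ satisfies \eqref{eq:profile}, and its $\mu$ minimizes $S_q$.

Suppose that $A_q(\mu)=0$. Then $f=0$ on $(-\infty,\mu]$ by continuity, so $A_q(\mu+t)^{1/(q+1)}=o(t)$ as $t\downarrow0$. But $\bar A_q^{1/(q+1)}$ has a negative derivative at $\mu$, which contradicts minimality. Likewise $\bar A_q(\mu)>0$. Hence $0<\tau<1$. As $H>0$ when $q=2$, this proves (iii).

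Let $q=1$. We have $A_1'=F$, $\bar A_1'=F-1$ and $A_1''=\bar A_1''=f$. By \eqref{eq:profile}, the equation $S_1'(\mu)=0$ gives $F(\mu)=\tau$. Therefore
\begin{align*}
0\le2S_1''(\mu)&=f(\mu)\big(A_1^{-1/2}+\bar A_1^{-1/2}\big)-\frac{\tau^2}{2A_1^{3/2}}-\frac{(1-\tau)^2}{2\bar A_1^{3/2}}\\
&=\frac{1}{\tau(1-\tau)\sqrt w}\left\{f(\mu)-\frac1{2w}\right\}.
\end{align*}
So $f(\mu)\ge1/(2w)$. Also $V=1/\{\tau(1-\tau)w^2\}$ and $H=f(\mu)/\{\tau(1-\tau)w\}$, whence $V/H=1/\{wf(\mu)\}\le2$.

Let $q=2$ and $\Gamma=\Omega$. By \eqref{eq:profile}, $V=A_2/\sigma_1^4+\bar A_2/\sigma_2^4=1/\{\tau(1-\tau)w^2\}$. The equation $\partial r/\partial\mu=0$ reads $A_1/\tau^2=\bar A_1/(1-\tau)^2$, and the common value is $w_1=S_1(\mu)^2$. The best two-piece Laplace with this $\mu$ has risk $1+\log w_1\ge r^*$. It follows that $(w_1/w)^2\ge\pi/(2e)$. By the Cauchy--Schwarz inequality,
\[
F(\mu)\ge\frac{A_1^2}{A_2}=\tau\frac{w_1^2}{w^2},\qquad1-F(\mu)\ge\frac{\bar A_1^2}{\bar A_2}=(1-\tau)\frac{w_1^2}{w^2}.
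\]
Hence $H\ge(w_1/w)^2V\ge\pi V/(2e)$. Finally, $2e/\pi<2$. \qed

\subsection{Proof of Proposition \ref{prop:examples}}

Let $M(z)=(1+\beta z^2+z^4)^{1/4}$. Differentiation gives $M''=2\varphi_\beta$. Since $M'(\pm\infty)=\pm1$, $\varphi_\beta$ is a density. Its tails are of order $|z|^{-3}$, so the mean is finite and every $\nu$ with $q=2$ has infinite risk.

The functions $M(z)$ and $E|\epsilon-z|$ are even, have the same second derivative, and equal $|z|+o(1)$ at infinity. Hence they coincide. From $A_1+\bar A_1=M$ and $A_1-\bar A_1=z$ we get
\[
S_1(z)^2=M(z)+\{M(z)^2-z^2\}^{1/2},\qquad S_1(0)^2=2,\qquad\varphi_\beta(0)=\beta/4.
\]

\noindent\emph{Part (i).} Let $\beta=1$. For $0<|z|\le2$ we have $(1+z^2/4)^4\le1+z^2+\frac{11}{16}z^4<M^4$. Hence $S_1^2>(1+z^2/4)+(1-z^2/4)=2$. For $|z|>2$ we have $S_1^2\ge M\ge|z|>2$. So $\mu=0$ is the only minimizer, \eqref{eq:profile} gives $\sigma=1$ and $\alpha=0$, and $\lambda=1/\{2\varphi_1(0)\}=2$.

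Now alter $\varphi_1$ outside $[-T,T]$, $T>2$, so that it stays even, positive and continuous, has exponential tails, and keeps the mass and first moment of each tail. Then $E|\epsilon-z|$ is unchanged on $[-T,T]$, so the optimum for $q=1$ is unchanged. Also $S_2^3\ge A_2+\bar A_2\ge\Var\epsilon$, which diverges with $T$. For large $T$, therefore, no $\nu$ with $q=2$ is optimal.

\smallskip\noindent\emph{Part (ii).} A point of $\K$ with $\mu=0$ would have $\sigma=1$, and then $\varphi_\beta(0)<1/4$ would contradict Proposition \ref{prop:two}(ii). So $\K$ contains some $(1,\mu,\sigma,\alpha)$ with $\mu\ne0$. By symmetry it contains $(1,-\mu,\sigma,-\alpha)$, and it does not contain the midpoint.

\smallskip\noindent\emph{Part (iii).} The median is 0 and $E|\epsilon|=1$, so $V=1$ and $H=\beta/2$. \qed

\subsection{Proof of Proposition \ref{prop:main}}

By Proposition \ref{prop:two} it suffices to treat the general case $\lambda<\infty$. We first confine $\nu$ to a neighbourhood of $\K$. We then integrate over $\theta$ for each $\nu$ separately. The remaining integral over $\nu$ is common to all models and cancels, so the shape of $\K$ plays no role.

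Write $u=\theta-\theta^*$, $L=\log(np)$ and $r_n(\nu,u)=n^{-1}\sum_i\ell_\nu(\epsilon_i-x_i^Tu)$. Let $N$ denote a compact neighbourhood of $\K$ in $\Gamma$ on which $|\alpha|<1$, $r<\infty$ and $H>0$. On $N$ the functions $r$, $V$ and $H$ are continuous, and $V$ and $H$ are bounded away from zero. If $N$ contains a point with $q=2$, then $f$ has finite variance.

As in Knight (1998), define the remainder
\begin{equation}\label{eq:R}
R_\nu(z,t)=\ell_\nu(z-t)-\ell_\nu(z)+t\psi_\nu(z)=\int_0^t\{\psi_\nu(z)-\psi_\nu(z-v)\}\,dv.
\end{equation}
By convexity it is non-negative, and it is non-decreasing as $t$ moves away from 0 in either direction. On $N$ it is at most $C|t|^q$. We have
\begin{equation}\label{eq:split}
n\{r_n(\nu,0)-r_n(\nu,u)\}=Z_\nu(u)-D_\nu(u),
\end{equation}
where $Z_\nu(u)=\sum_i\psi_\nu(\epsilon_i)x_i^Tu$ and $D_\nu(u)=\sum_iR_\nu(\epsilon_i,x_i^Tu)$.

\begin{lemma}\label{lem:errors}
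Almost every error sequence has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The empirical distribution function $F_n$ tends to $F$ uniformly. If $E|\epsilon|^q<\infty$, then $|z|^q$ is uniformly integrable under $(F_n)$. Uniformly on $N$, $r_n(\nu,0)\to r(\nu)$ and $n^{-1}\sum_i\psi_\nu(\epsilon_i)^2\to V(\nu)$.
\item For every $\eta>0$ there is a non-random $t_0\in(0,1]$ such that, for large $n$, all $\nu\in N$ and all $|t|\le t_0$,
\[
\Big|\sum_iR_\nu(\epsilon_i,t)-\tfrac12nH(\nu)t^2\Big|\le\eta nt^2+1.
\]
\item For large $n$, all $\nu\in N$ and all real $t$, $\sum_iR_\nu(\epsilon_i,t)\le Cnt^2+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an interval $J$, let $n_J$ be the number of errors in $J$ and let $\Lambda_J=\sum_{i\le n}\int_Jf_i$. Successive conditioning gives $E\exp\{\zeta n_J-(e^\zeta-1)\Lambda_J\}\le1$ for real $\zeta$. Taking $\zeta=\pm\eta$ with $\eta\le1$ shows that
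\[
|n_J-\Lambda_J|\le\eta\Lambda_J+4\eta^{-1}\log n
\]
except with probability $2n^{-4}$. Apply the Borel--Cantelli lemma to the $O(n^2)$ intervals in a bounded set with endpoints in $n^{-1}\mathbb Z$, and sandwich other intervals between these. By A1, almost surely, for every bounded set and every $\eta>0$,
\begin{equation}\label{eq:counts}
\Big|n_J-n\int_Jf\Big|\le\eta n|J|+C\log n
\end{equation}
for all large $n$ and all intervals $J$ in that set.

This gives $F_n\to F$. Convergence of the moments then gives uniform integrability. The empirical versions of $A_q$ and $\bar A_q$ therefore converge pointwise, and locally uniformly because they are monotone with continuous limits. This proves (a).

For (b) with $q=1$, the sum $\sum_i\{\psi_\nu(\epsilon_i)-\psi_\nu(\epsilon_i-v)\}$ equals $\operatorname{sign}(v)(\sigma_1^{-1}+\sigma_2^{-1})n_J$, where $J$ has endpoints $\mu$ and $\mu+v$. Insert \eqref{eq:counts} in \eqref{eq:R}. Then use the local uniform continuity of $f$ and the bound $C|t|\log n\le\eta nt^2+o(1)$, and rescale $\eta$.

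For $q=2$, the same sum is the integral over $v'$ from $0$ to $v$ of
\[
n\big[F_n(\mu+v')\sigma_1^{-2}+\{1-F_n(\mu+v')\}\sigma_2^{-2}\big],
\]
and (a) applies. Part (c) follows from (b) for $|t|\le t_0$, and from $R_\nu\le C|t|^q$ otherwise.
\end{proof}

From now on we fix such an error sequence, and probabilities refer to the covariates. Statements that hold whp or in $O_p$ for almost every error sequence also hold unconditionally, by dominated convergence.

\begin{lemma}\label{lem:local}
Let $u$ range over vectors with at most $2m$ non-zero entries, and let $G_{n,u}$ be the empirical law of the $\epsilon_i-x_i^Tu$.
\begin{enumerate}[label=(\alph*)]
\item The Kolmogorov distance between $G_{n,u}$ and the law of $\epsilon-x_1^Tu$ tends to zero in probability, uniformly in $u$.
\item For every $\rho>0$ there is a non-random $\eta_0>0$ such that, whp, every $(\nu,u)$ with $\nu\in\Gamma$ and $r_n(\nu,u)\le r^*+\eta_0$ has $\nu\in N$ and $\|u\|\le\rho$.
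\end{enumerate}
\end{lemma}

\begin{proof}
By Sauer's lemma, the sets $\{(z,x):z-x^Tu\le t\}$ pick out at most $p^{2m}(n+1)^{2m+2}$ subsets of $n$ points. The points $(\epsilon_i,x_i)$ are independent. Symmetrization and Hoeffding's maximal inequality give
\[
E\sup_{u,t}|G_{n,u}(t)-EG_{n,u}(t)|\le C(mL/n)^{1/2}\to0.
\]
Moreover $EG_{n,u}(t)=EF_n(t+x_1^Tu)$ is within $\sup|F_n-F|$ of $EF(t+x_1^Tu)$. This proves (a).

Under A2 the variables $(x_1^Tu)^2/\|u\|^2$ are uniformly integrable over all $u$ and $n$. We claim that some $\eta_0>0$ has this property: if $G$ is within Kolmogorov distance $\eta_0$ of the law of $\epsilon-x_1^Tu$, $\nu\in\Gamma$ and $\int\ell_\nu dG\le r^*+\eta_0$, then $\nu\in N$ and $\|u\|\le\rho$. Together with (a), the claim gives (b).

If the claim fails, apply Lemma \ref{lem:compact} to counterexamples with $\eta_0=1/k$. The limit satisfies
\[
r^*\ge E\,r(q,\mu+U,\sigma,\alpha)\ge r(\nu)\ge r^*,
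\]
by convexity in $\mu$ and Jensen's inequality. So $\nu\in\K$. Since $H(\nu)>0$, the risk lies strictly above its tangent in $\mu$ away from the point of contact, and equality forces $U=0$. Hence $\nu_k\in N$ and $\|u_k\|\le\rho$ eventually along the subsequence, a contradiction.
\end{proof}

\begin{lemma}\label{lem:curv}
For every $\delta>0$ there are $\rho>0$ and $C$ such that, whp,
\[
D_\nu(u)\ge\tfrac12(1-\delta)nH(\nu)\|u\|^2-C(1+j^2L^2/n)
\]
for all $1\le j\le m$, all $\nu\in N$, and all $u$ with at most $j$ non-zero entries and $\|u\|\le\rho$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. By uniform integrability there is $K_0$ with
\[
E\min\{(x_1^Tu)^2,K_0^2\|u\|^2\}\ge(1-\eta)\|u\|^2.
\]
Put $\rho=t_0/K_0$, with $t_0$ from Lemma \ref{lem:errors}(b). Let $t_i$ be $x_i^Tu$ clipped to $[-K_0\|u\|,K_0\|u\|]$, and let $T=\sum_iR_\nu(\epsilon_i,t_i)$. Then $T\le D_\nu(u)$. The $t_i$ are identically distributed, so
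\[
ET=E\sum_iR_\nu(\epsilon_i,t_1)\ge(1-\eta)\{H(\nu)/2-\eta\}n\|u\|^2-1.
\]
The terms of $T$ are independent and lie in $[0,C\|u\|]$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$, and Chernoff's bound with parameter $\eta/(C\|u\|)$, give
\begin{equation}\label{eq:lowertail}
P\{T<(1-\eta)ET-C\|u\|z/\eta\}\le e^{-z}.
\end{equation}

For each $j$, divide the admissible pairs $(\nu,u)$ into cells. Within a cell, $q$, the support of $u$ and all the indicators $\mathrm I(\epsilon_i\ge\mu)$ are constant, and each real coordinate varies by at most $(np)^{-3}$. Since $|u_l|\le\rho/\sqrt\kappa$, at most $e^{C_1jL}$ cells are needed. Apply \eqref{eq:lowertail} with $z=(C_1+1)jL$ at one point of each cell. The total failure probability is at most $\sum_{j\ge1}e^{-jL}\to0$. At these points the last term in \eqref{eq:lowertail} is at most $\eta n\|u\|^2+Cj^2L^2/n$.

For $|t|\le1$, $R_\nu(z,t)$ is Lipschitz in $(\nu,t)$, uniformly in $z$, as long as $\mathrm I(z\ge\mu)$ does not change. By Markov's inequality, $\sum_{i,l}|x_{il}|\le(np)^2$ whp. On this event $T$, $n\|u\|^2$ and $H$ each vary by $o(1)$ within a cell, uniformly over cells. As $H$ is bounded away from zero, taking $\eta$ small completes the proof.
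\end{proof}

Next we bound the score statistic
\[
Q_\gamma=\sup\Big\{\frac{Z_\nu(u)^2}{nV(\nu)}:\ \nu\in N,\ u\text{ supported in }\gamma,\ \|u\|\le1\Big\}.
\]

\begin{lemma}\label{lem:score}
Under A2(a), $\max_\gamma Q_\gamma=O_p(1)$. Under either case of A2, for every $\delta\in(0,1)$ there is $W_n=O_p(1)$ such that, whp,
\[
\sum_{\gamma\in\G_d}e^{(1-\delta)Q_\gamma/2}\le W_n^d\,|\G_d|\qquad\text{for all }d\ge1.
\]
\end{lemma}

\begin{proof}
Assume A2(a), and order the observations by their errors. On each side of $\mu$, $\psi_\nu$ is affine with bounded coefficients, and it is constant if $q=1$. So $\sum_i\psi_\nu(\epsilon_i)x_{ij}$ is a bounded combination of at most two partial sums of the $x_{ij}$ and, if $q=2$, two partial sums of the $\epsilon_ix_{ij}$. By Kolmogorov's maximal inequality all these partial sums are uniformly $O_p(\sqrt n)$. Both claims follow.

Assume A2(b). Choose $z_n$ with $m\log(2p)=o(z_n^2)$ and $z_n^2=o(n)$, and fix a small $\eta>0$. Let $e_\nu\in\R^n$ have entries $\psi_\nu(\epsilon_i)/\{nV(\nu)\}^{1/2}$. For a fixed $u$ with $\|u\|=1$, put $X(e)=\sum_ie_ix_i^Tu$.

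By A2(b), $\log Ee^{tx_1^Tu}$ is at most $Kt^2$ for all $t$. It is at most $(1+\eta/2)t^2/2$ for $|t|\le t_*$, where $t_*$ depends only on $K$ and $\eta$. By Lemma \ref{lem:errors}(a), uniformly on $N$,
\[
\sum_ie_{\nu i}^2\to1,\qquad\sum_ie_{\nu i}^2\,\mathrm I(z_n|e_{\nu i}|>t_*)\to0.
\]
Hence $Ee^{tX(e_\nu)}\le e^{(1+\eta)t^2/2}$ for $0\le t\le z_n$ and large $n$, and
\begin{equation}\label{eq:chernoff}
P\{X(e_\nu)>z\}\le e^{-z^2/(2+2\eta)},\qquad0\le z\le z_n.
\end{equation}

For $0<t<1$, the set $\{e_\nu:\nu\in N\}$ is covered by $(C/t)^C$ Euclidean balls of radius $t$. Indeed, for $q=1$ the vector $\sqrt n\,e_\nu$ is determined by two bounded values and the number of errors below $\mu$, and changing that number by $k$ moves $e_\nu$ by at most $C\sqrt{k/n}$. For $q=2$, $e_\nu$ is a Lipschitz function of $\mu$ and two bounded slopes.

We use Dudley's inequality in the following form (Vershynin, 2018, Theorem 8.1.6). If $X$ has sub-Gaussian increments on a set with diameter $\Delta$ and covering numbers $\mathcal N(t)$, then with probability at least $1-2e^{-z^2}$ its oscillation is at most
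\[
C\Big\{\int_0^\Delta\sqrt{\log\mathcal N(t)}\,dt+z\Delta\Big\},
\]
where $C$ depends only on the sub-Gaussian constant.

Split $\{e_\nu\}$ into a bounded number of pieces with $C\Delta\le\eta$, and apply \eqref{eq:chernoff} at one point of each piece. Then let $u$ range over an $\eta$-net, of size at most $(3/\eta)^{p_\gamma}$, of the unit vectors supported in $\gamma$. The norm of a linear functional is at most $(1-\eta)^{-1}$ times its maximum on the net. For $p_\gamma\ge1$ and $Y_\gamma=\{(1-\eta)\sqrt{Q_\gamma}-C\}_+/(1+\eta)$ we obtain
\[
P(Y_\gamma>z)\le C^{p_\gamma}e^{-z^2/(2+2\eta)},\qquad0\le z\le z_n.
\]

There are at most $(2p)^m$ models, so $\max_\gamma Y_\gamma\le z_n$ whp. For small $\eta$ we have $(1-\delta)Q_\gamma/2\le C+Y_\gamma^2/(2+4\eta)$. Integrating the tail bound, and using $p_\gamma\le(s+1)d$, gives
\[
E\big[e^{(1-\delta)Q_\gamma/2}\,\mathrm I(Y_\gamma\le z_n)\big]\le C_2^d,\qquad\gamma\in\G_d.
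\]
Hence
\[
T_n=\sum_{d\ge1}\frac{1}{(2C_2)^d|\G_d|}\sum_{\gamma\in\G_d}e^{(1-\delta)Q_\gamma/2}\,\mathrm I(Y_\gamma\le z_n)
\]
has mean at most 1. Take $W_n=2C_2\max(1,T_n)$.
\end{proof}

We can now prove the proposition. Fix $\lambda_1$ with $\max(\lambda,1)<\lambda_1<\lambda'$. Choose $\delta\in(0,1/2)$ and $N$ so that $V/H\le\lambda_1(1-\delta)(1-2\delta)$ on $N$. Take $\rho$ from Lemma \ref{lem:curv}, reduced so that $\rho<\sqrt\kappa\,|\theta_j^*|$ for all $j\in\gamma^*$. Take $\eta_0$ from Lemma \ref{lem:local}. Put
\[
P_0=\int_Ne^{-nr_n(\nu,0)}\,\Pi(d\nu),\qquad\Pi_n(d\nu)=P_0^{-1}e^{-nr_n(\nu,0)}\,\mathrm I(\nu\in N)\,\Pi(d\nu).
\]
Neither depends on the covariates. Since $\Pi$ charges every neighbourhood of $\K$, Lemma \ref{lem:errors}(a) gives $P_0=e^{-nr^*+o(n)}$.

\smallskip\noindent\emph{Step 1: lower bound on the integrated likelihood.} Fix $d\ge0$ and $\gamma\in\G_d$, and let $h$ be $n^{-1/2}$ or $n^{-1/4}$. Let $\mathcal U$ be the set of $u$ supported in $\gamma$ with $|u_j|\le n^{-1/2}$ for $j\in\gamma^*$ and $h\le|u_j|\le2h$ for $j\in\gamma\setminus\gamma^*$.

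Restrict the integral to $N\times\mathcal U$ and bound the prior density of $\theta$ by its infimum there. Then apply Jensen's inequality to \eqref{eq:split}, with $\nu\sim\Pi_n$ and $u$ independent and uniform on $\mathcal U$. The term $Z_\nu(u)$ averages to zero because $\mathcal U=-\mathcal U$. Thus
\[
p(y\mid\gamma)\ge cP_0\,n^{-s/2}\Big\{h\inf_{\nu\in N,\ h\le|t|\le2h}\pi(t\mid\nu)\Big\}^de^{-\bar D},
\]
where $\bar D\ge0$ is the average of $D_\nu(u)$ and the constants may depend on the fixed $d$. By Lemma \ref{lem:errors}(c), $E\bar D\le Cnh^2+1$. Taking $h=n^{-1/2}$ gives
\begin{equation}\label{eq:denominator}
p(y\mid\gamma)\ge P_0\,n^{-s/2}\,b_n^d\,e^{-O_p(1)}.
\end{equation}
This holds for all three priors if $d=0$, and for local and pMOM priors if $d\ge1$. For the peMOM prior, $h=n^{-1/4}$ gives $p(y\mid\gamma)\ge P_0n^{-s/2}e^{-O_p(\sqrt n)}$.

\smallskip\noindent\emph{Step 2: Part (i).} Let $I_\gamma$ be the part of $p(y\mid\gamma)$ that comes from $\nu\in N$ and $\|u\|\le\rho$. By Lemma \ref{lem:local}, whp $p(y\mid\gamma)-I_\gamma\le e^{-n(r^*+\eta_0)}$ for all $\gamma$. There are $e^{o(n)}$ models, so \eqref{eq:denominator} with $d=0$ gives, whp,
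\begin{equation}\label{eq:far}
\sum_\gamma\frac{p(y\mid\gamma)-I_\gamma}{p(y\mid\gamma^*)}\le e^{-\eta_0n/2}.
\end{equation}
If $\gamma$ misses some $j\in\gamma^*$, then $\|u\|\ge\sqrt\kappa\,|\theta_j^*|>\rho$ and $I_\gamma=0$. This proves (i).

\smallskip\noindent\emph{Step 3: Part (ii).} Let $\gamma\in\G_d$, so that $u$ is supported in $\gamma$. For $\nu\in N$,
\[
Z_\nu(u)\le(nVQ_\gamma)^{1/2}\|u\|\le\tfrac12(1-2\delta)nH\|u\|^2+\frac{VQ_\gamma}{2(1-2\delta)H}.
\]
By Lemma \ref{lem:curv} and the choice of $N$, whp, for all such $\gamma$ and all $\|u\|\le\rho$,
\[
Z_\nu(u)-D_\nu(u)\le\tfrac12\lambda_1(1-\delta)Q_\gamma+C(1+p_\gamma^2L^2/n)-c_0n\sum_ju_j^2,
\]
where $c_0=\frac12\delta\kappa\min_NH$.

The integral of the resulting bound over $u$ factorizes. Each active coordinate contributes at most $Cn^{-1/2}$. Each spurious coordinate contributes
\[
\int e^{-c_0nt^2}\pi(t\mid\nu)\,dt\le Cb_n.
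\]
Here we used that, on $N$, $\pi(t\mid\nu)$ is at most $C$, $Ct^2$ or $Ce^{-g/t^2}$ for some $g>0$. In the last case we also used $c_0nt^2/2+g/t^2\ge(2c_0gn)^{1/2}$. Integrating over $\nu$ gives
\begin{equation}\label{eq:numerator}
I_\gamma\le C^{d+1}P_0\,n^{-s/2}\,b_n^d\exp\{\tfrac12\lambda_1(1-\delta)Q_\gamma+Cp_\gamma^2L^2/n\}.
\end{equation}

For $d\ge1$ we have $p_\gamma^2L^2/n\le(s+1)d\,mL^2/n$. If $p\le n^2$, this is $o(d)$ by A3. If $p>n^2$, then $\log|\G_d|\ge d\log\{(p-s)/d\}\ge dL/4$ for large $n$, so it is $o(\log|\G_d|)$ because $mL/n\to0$. In both cases, for large $n$ and all $d\ge1$,
\[
\exp(Cp_\gamma^2L^2/n)\le e^d|\G_d|^{\lambda'-\lambda_1}.
\]
Since $\lambda_1\ge1$, Lemma \ref{lem:score} gives
\[
\sum_{\gamma\in\G_d}e^{\lambda_1(1-\delta)Q_\gamma/2}\le\Big(\sum_{\gamma\in\G_d}e^{(1-\delta)Q_\gamma/2}\Big)^{\lambda_1}\le W_n^{\lambda_1d}\,|\G_d|^{\lambda_1}.
\]
Sum \eqref{eq:numerator} over $\G_d$, divide by \eqref{eq:denominator} for $\gamma^*$, and add \eqref{eq:far}. The factor $P_0n^{-s/2}$ cancels. After enlarging $W_n$ this proves (ii).

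\smallskip\noindent\emph{Step 4: Part (iii).} Assume A2(a). By \eqref{eq:far}, \eqref{eq:numerator} with $d=0$, and Lemma \ref{lem:score}, we have $p(y\mid\gamma^*)=O_p(P_0n^{-s/2})$. Step 1 then bounds $B_\gamma$ from below for $\gamma\in\G_d$, and (ii) bounds it from above.

It remains to find the exponent. Let $\eta>0$. Then whp $r_n(\nu,u)\ge r_\gamma-\eta$ for all $\nu\in\Gamma$ and all $u$ with $\theta^*+u$ supported in $\gamma$. Otherwise Lemmas \ref{lem:local}(a) and \ref{lem:compact} would give a sequence with $\|u_k\|$ bounded, and hence a limit $(\nu,u)$ with risk at most $r_\gamma-\eta$. So $p(y\mid\gamma)\le e^{-n(r_\gamma-\eta)}$ whp.

Conversely, choose an admissible $(\nu,u)$ with risk below $r_\gamma+\eta$. We may take $|\alpha|<1$. Indeed, if the risk is finite at $|\alpha|=1$, the term with zero scale vanishes, and the risk is continuous as $\alpha$ moves inward within $\Gamma$.

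By Lemma \ref{lem:errors}(a) and the strong law for the covariates, $|z|^q$ is uniformly integrable under $(G_{n,u})$. Lemma \ref{lem:local}(a) then shows that $r_n(\nu,u)$ converges in probability to this risk. Near $(\nu,u)$, $r_n$ is Lipschitz with constant at most $Cn^{-1}\sum_i(1+|\epsilon_i|+\sum_l|x_{il}|)^q=O_p(1)$. Every neighbourhood of $(\nu,u)$ has positive prior mass, so $p(y\mid\gamma)\ge e^{-n(r_\gamma+2\eta)}$ whp.

Finally, $r_{\gamma^*}=r^*$ by Jensen's inequality, and $r_\gamma>r^*$ for $\gamma\not\supseteq\gamma^*$ by (i). \qed

\subsection{Uncentered covariates}\label{ssec:centering}

Suppose that $Ex_i=\bar x$ has bounded entries and that $x_i-\bar x$ satisfies A2. Suppose also that, under $\Pi$, the intercept has a positive and jointly continuous conditional density $\varpi(\mu\mid q,\sigma,\alpha)$, bounded when $(\sigma,\alpha)$ ranges over compact sets.

The substitution $\mu'=\mu+\bar x^Tu$ centers the covariates and replaces $\varpi(\mu'\mid\cdot)$ by $\varpi(\mu'-\bar x^Tu\mid\cdot)$. The ratio of the second density to the first is bounded above on $N$, and bounded below on the sets used in Steps 1 and 4. The total prior mass is still one. Hence only constants change, and Proposition \ref{prop:main} continues to hold.

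\subsection{Proof of Proposition \ref{prop:lower}}

Fix the errors as before. Let $\K=\{\nu^*\}$, and write $V$ and $H$ for the values at $\nu^*$. Put $t=(2V\log p/n)^{1/2}/H$. Then $t\to0$ and $nHt^2/2=\lambda\log p$.

Fix a small $\eta>0$. Take an open interval $J$ around the intercept of $\nu^*$ with $\int_J\psi_{\nu^*}^2f\le\eta V$. Choose $N$ so small that its intercepts lie in a compact subset of $J$ and, for all $\nu\in N$, we have $q=1$, $H(\nu)\le(1+\eta)H$, and $\psi_\nu/\psi_{\nu^*}\ge1-\eta$ outside $J$. By Lemma \ref{lem:local}(b) with $u=0$, $p(y\mid\emptyset)\le2P_0$ for large $n$.

For $x=\pm1$ we have the identity
\[
\ell_\nu(z)-\ell_\nu(z-vx)=x\,\frac{\ell_\nu(z+v)-\ell_\nu(z-v)}2-\frac{R_\nu(z,v)+R_\nu(z,-v)}2.
\]
Average it over independent $\nu\sim\Pi_n$ and $v$ uniform on $[t,(1+\eta)t]$. Let $\bar e_i$ be the average of the coefficient of $x$ at $z=\epsilon_i$. Jensen's inequality and Lemma \ref{lem:errors}(b) give, for every $j$,
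\begin{equation}\label{eq:single}
\log B_{\{j\}}\ge\log(\eta t\,\pi_{\min})+\sum_i\bar e_ix_{ij}-(1+C\eta)\lambda\log p-2.
\end{equation}
Here $\pi_{\min}$ is the infimum of $\pi(v\mid\nu)$ over these $(\nu,v)$, and $C$ does not depend on $\eta$.

We have $|\bar e_i|\le Ct$. For $\epsilon_i\notin J$ and large $n$, the coefficient equals $v\psi_\nu(\epsilon_i)$. Hence $v_n=\sum_i\bar e_i^2\ge(1-4\eta)nVt^2$ eventually.

We use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1). Consider a sum of independent centered variables bounded by $M$, with total variance $v$. For every $\eta>0$, the sum exceeds $z$ with probability at least $\exp\{-(1+\eta)z^2/(2v)\}$, provided $z/\sqrt v$ is large enough and $zM/v$ is small enough in terms of $\eta$.

Take $z^2=2(1-\eta)v_n\log p$. Both conditions hold, since $p\to\infty$ and $\log p=o(n)$. Each of the $p$ independent sums in \eqref{eq:single} exceeds $z$ with probability at least $p^{-(1-\eta^2)}$. So whp one of them exceeds $z$, and $z\ge2(1-4\eta)\lambda\log p$. Therefore, whp,
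\[
\max_jB_{\{j\}}\ge c\,t\,\pi_{\min}\,p^{\lambda(1-C\eta)}.
\]
For local and pMOM priors, $t\,\pi_{\min}\ge cb_n$. For the peMOM prior, $-\log(t\,\pi_{\min})=O(n/\log p+\log n)$, which is $o(\log p)$ if $\log p/\sqrt n\to\infty$. Taking $\eta$ small completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:thresholds}}

Every model has $p(\gamma)/p(\gamma^*)\le p^{as}=e^{o(n)}$. For $\gamma\in\G_d$ with $d\ge1$,
\[
\frac{p(\gamma)}{p(\gamma^*)}=\binom{s+d}{s}^a|\G_d|^{-a}\le C^d|\G_d|^{-a}.
\]
Since $|\G_d|\le p^d$, Proposition \ref{prop:main} gives, for any $\lambda'>2$ and whp,
\[
\frac1{p(\gamma^*\mid y)}-1\le e^{-cn/2}+\sum_{d\ge1}\big\{CW_n\,p^{(\lambda'-a)_+}b_n\big\}^d.
\]
For (i), take $\lambda'=a$. Under the conditions in the middle column, $p^{\lambda'-a}b_n\to0$ when $\lambda'$ is close enough to 2. This gives consistency.

For the last column, use $1/p(\emptyset\mid y)\ge p^{-a}\max_jB_{\{j\}}$. By Propositions \ref{prop:examples}(i) and \ref{prop:lower} with a small $\delta$, the right-hand side diverges in probability. \qed

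\end{document}
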